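# State Abstraction Below One State per Action: A Conditional Quasi-Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Compression-Value Abstraction (CVA) objective of Abel et al. (2019) charges a state abstraction for its number of states and for the value it loses against a demonstrator. If the demonstrator is optimal and there are $A$ actions, grouping states by an optimal action approximates this objective within a factor $A$. We prove that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $(1-\delta)A$ for any fixed $\delta>0$. Indeed, even when one abstract state with a stochastic policy is nearly optimal, no such algorithm can always find a useful abstraction with at most $(1-\delta)A$ states. On instances of size $N$, with the horizon counted in unary, the lower bound excludes time $N^{O((\log N)^\alpha)}$ for every $\alpha<1/3$. Conversely, when one state suffices, time $N^{O(\log^2N)}$ is enough to improve on $A$ states by any constant factor with negligible loss of value. Reaching $A^{1-\varepsilon}$ states is NP-hard. The lower bounds are worst-case results in which $A$ grows with the instance.

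## 1 Introduction

An agent can often behave well while ignoring most distinctions between the states of its environment. State abstraction exploits this by merging states and choosing behavior only for the merged classes. To benefit, however, the agent has to find a good abstraction, and knowing that one exists may be of little help.

Abel et al. (2019) formalize this search in Apprenticeship Learning. Their CVA objective adds the number of abstract states to a multiple of the value lost against a demonstrator. They note that no efficient method is known for minimizing it, and turn to an Information Bottleneck surrogate, which their algorithm DIBS optimizes locally. They also discuss a simple alternative: use one abstract state for each action.

This paper asks how far any efficient method can improve on that alternative. We make the task as easy as possible. The algorithm receives the dynamics, the reward and an optimal demonstrator, and it may spend time polynomial in the horizon. It is even promised that a single abstract state, with a stochastic abstract policy, is nearly optimal.

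Our main result is that, under the randomized Exponential Time Hypothesis (rETH), polynomial time cannot guarantee any constant-factor saving over one state per action. We also give a quasi-polynomial algorithm that does achieve such savings. With $A$ actions and instance size $N$, the cost of finding a nearly optimal abstraction under the promise is as follows.

| Abstract states allowed | Worst-case cost |
|---|---|
| $A$ | Polynomial time (standard) |
| $\lceil\theta A\rceil$, for fixed $0<\theta<1$ | $N^{O(\log^2N)}$ suffices. Under rETH, $N^{O((\log N)^\alpha)}$ does not, for any $\alpha<1/3$. |
| $A^{1-\varepsilon}$, for fixed $0<\varepsilon<1$ | NP-hard |

## 2 Background

**Markov Decision Processes (MDPs)** here have a finite state set $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards in $[0,1]$, a start state $s_0$ and a discount factor $\gamma=1-1/H$. They are given as explicit tables of rationals. We multiply values by $1-\gamma$, so that they lie in $[0,1]$.

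**Apprenticeship Learning** supplies a demonstrator $\pi_E$. Throughout, $\pi_E$ is optimal at every state, so its value is $V^*$. Its state distribution is
$$\rho_E(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\{s_t=s\mid s_0,\pi_E\}.$$

**An abstraction** of size $K$ consists of a map $\phi:\mathcal S\to\mathcal S_\phi=\{1,\dots,K\}$ and action distributions $q_1,\dots,q_K$, which we call *codewords*. We write $V^\phi$ for the value, in the ground MDP, of the policy $s\mapsto q_{\phi(s)}$.

**The randomized Exponential Time Hypothesis** asserts that, for some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon_0\nu})$ (Impagliazzo and Paturi 2001; Dell et al. 2014).

## 3 The Limits of Efficient Compression

We study the following objective. Our normalizations of $V$ and $\rho_E$ only rescale its multiplier.

**Definition 1** (CVA Objective; Abel et al. 2019). *For $\beta\ge0$,*
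$$\mathcal J[\phi]=|\mathcal S_\phi|+\beta\mathop{\mathbb E}_{s\sim\rho_E}\big[V^{\pi_E}(s)-V^\phi(s)\big].$$

We count every abstract state. Abel et al. also consider a count that omits states of small probability, and our results do not address that variant. The *instance size* $N$ is the bit length of the input plus $H$, plus $\beta$ when it is present.

Every abstraction has $\mathcal J\ge1$. Grouping states by an optimal action loses no value and has $\mathcal J\le A$, so it is an $A$-approximation. Our main result says that this factor is asymptotically the best available in polynomial time.

**Theorem 1.** *Assume rETH, and fix $\delta\in(0,1/2)$ and $\alpha\in[0,1/3)$. No bounded-error randomized algorithm running in time $N^{O((\log N)^\alpha)}$ performs either of these tasks on all instances.*

1. *Distinguish the following cases, even given that $V^*(s_0)\ge1-\delta$:*
   - *Some abstraction of size one has $V^\phi(s)\ge1-\delta$ for every $s$.*
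   - *Every abstraction of size at most $(1-\delta)A$ has $V^\phi(s_0)\le\delta$.*
2. *Return an abstraction with $\mathcal J[\phi]\le(1-\delta)A\cdot\min_\psi\mathcal J[\psi]$.*

The theorem covers DIBS run for polynomial time, and any other surrogate paired with a polynomial-time optimizer. The proofs of all results are in the appendix.

### 3.1 Small Abstractions Must Commit

The proof encodes a satisfying assignment in the support of one codeword, and builds an MDP that checks the assignment by watching the agent's actions. The difficulty is that an agent with nearly $A$ codewords can answer different questions with different codewords. Two lemmas show that it is nevertheless confined to a short list of answers on a constant fraction of the encoding.

We may take $\delta$ to be rational, since decreasing it strengthens the theorem. Constants in this section may depend on $\delta$. For a large perfect square $m$, set
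$$R=\lceil2\sqrt m/\delta\rceil,\qquad c=\sqrt m+R,\qquad \kappa=\lceil\delta m/4\rceil,\qquad \xi=\frac{\delta}{4m^c}.$$
Let $\mu$ be the largest power of $1/2$ not exceeding $\xi/(8cR)$, and set
$$g=\left\lceil\frac{2(c+1)m}{\mu\xi}\right\rceil,\qquad A=mg,\qquad K=\lfloor(1-\delta)A\rfloor.$$
Thus $c=O(\sqrt m)$ and $\log A=O(\sqrt m\log m)$.

Partition the actions into $m$ *blocks* $B_v$ of size $g$. A *view* is a set $P$ of $c$ block indices, and $B_P=\bigcup_{v\in P}B_v$. The only feature of a codeword that we use is its ranking of the actions by probability.

**Lemma 1.** *Given $K$ linear orders on $\mathcal A$, at least $\kappa$ indices $v$ have the following property. There are a view $P\ni v$, a set $E\subseteq B_v$ with $|E|\ge\xi g$, and actions $b_1,\dots,b_K\in B_P\setminus E$ such that:*

1. *$b_j$ precedes every element of $E$ in order $j$;*
2. *no action occurs more than $R$ times among $b_1,\dots,b_K$.*

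Let $\mathbb F$ be the field with $n=2^m$ elements. For each index $v$ and *label* $z\in\mathbb F$, form a set $O(v,z)\subseteq B_v$ by including each action with probability $\mu$. All choices are independent. For a labeling $\omega\in\mathbb F^P$ of a view, define
$$\mathrm{On}(\omega)=\bigcup_{v\in P}O(v,\omega_v),\qquad \mathrm{Off}(\omega)=B_P\setminus\mathrm{On}(\omega).$$

**Definition 2** (Admissible Labeling). *A labeling $\omega$ is admissible for a family of orders if every $a\in\mathrm{On}(\omega)$ precedes all of $\mathrm{Off}(\omega)$ in at least one of the orders.*

**Lemma 2.** *With probability $1-o(1)$ as $m\to\infty$, both statements below hold.*

*(a) Every $O(v,z)$ has size at most $2\mu g$, and $O(v,z)\not\subseteq O(v,z')$ whenever $z\ne z'$.*

*(b) For every family of $K$ orders there is a set $U$ of $\kappa$ indices with the following property. Each $v\in U$ has a view $P_v\ni v$ and a list $\Lambda_v\subseteq\mathbb F$ of size at most $A^3$ such that every admissible labeling of $P_v$ has $\omega_v\in\Lambda_v$.*

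An element of $\Lambda_v$ can be identified with $O(\sqrt m\log m)$ bits, whereas a label has $m$ bits. The MDP can therefore keep the agent's answers consistent without storing them in full.

### 3.2 From Commitment to Value

Let $\Psi$ be a 3-CNF formula with $\nu$ variables and no repeated clauses. Choose the least perfect square $m$ with $\kappa m\ge\nu$, so that $m=\Theta(\sqrt\nu)$. Identify the block indices with distinct elements of $\mathbb F$.

Regard an assignment, padded with zeros, as the coefficient bits of a polynomial $F$ over $\mathbb F$ of degree less than $\kappa$. By interpolation, for every set $U$ of $\kappa$ indices, the coefficient containing a variable $x$ equals
$$\sum_{v\in U}\ell_{U,x,v}F(v)$$
for computable constants $\ell_{U,x,v}\in\mathbb F$. When reducing a label modulo a prime, we read it as an $m$-bit integer.

The MDP executes Algorithm 1. Its states are the program's reachable configurations, and it ignores the agent's action except during a wait. The goal state is absorbing and pays reward 1 at every step. All other rewards are zero.

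**Algorithm 1** The checking environment

```
VIEW(P)
 1  draw a labeling ω of P uniformly at random
 2  for each a in On(ω), repeat m² times:
 3      wait until the agent plays a or an action in Off(ω)
 4      if the action was in Off(ω), go to line 1
 5  return ω

READ(v)
 6  call VIEW(P) for every view P containing v, one at a time
 7  if the labels returned for v disagree, restart MAIN
 8  return their common value

MAIN
 9  for each set U of κ indices, and each p among the first m²A⁶+1 primes:
10      for v in U:  h[v] ← READ(v) mod p
11      for each clause of Ψ:
12          for each variable x of the clause:
13              y ← 0
14              for v in U:
15                  z ← READ(v);  if z mod p ≠ h[v], restart MAIN
16                  y ← y + ℓ[U,x,v]·z
17              give x the value of its bit in y
18          if these values falsify the clause, restart MAIN
19  enter the goal state
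```

Put $L=m^{3/2}\log m$. The labeling $\omega$ occupies $cm$ bits, the residues $h[v]$ occupy $O(m\log A)$ bits, and all other registers occupy $O(m)$ bits. The MDP thus has $2^{O(L)}$ states and can be constructed in time $2^{O(L)}$.

The next two lemmas assume the conclusions of Lemma 2.

**Lemma 3.** *There is an integer $\tau=2^{O(L)}$, computable from $m$ and independent of $H$, with the following property. If $\Psi$ is satisfiable, some abstraction of size one has $V^\phi(s)\ge1-\tau/H$ for every $s$.*

**Lemma 4.** *If $\Psi$ is unsatisfiable, every abstraction of size at most $K$ has $V^\phi(s_0)\le H2^{-m^2}$.*

A horizon $H=2^{O(L)}$ separates the two cases. Since $L=O(\nu^{3/4}\log\nu)$, a fast algorithm for abstraction would solve 3-SAT in subexponential time.

## 4 Trading Time for Compression

We now show that the barrier in Theorem 1 is only quasi-polynomial, and that asking for much more compression makes the problem NP-hard.

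### 4.1 Quasi-Polynomial Time Suffices

**Theorem 2.** *Given an MDP, integers $1\le k,f\le A$ and $\eta\in(0,1)$, a deterministic algorithm running in time*
$$(N/\eta)^{O(kf\log^2(N/\eta))}$$
*outputs a list of abstractions of size at most $kA/f$. For every abstraction $\psi$ of size $k$, some $\phi$ on the list satisfies $V^\phi(s)\ge V^\psi(s)-\eta$ at every state.*

Taking $k=1$, $f=2$ and $\eta<1-2\delta$ solves the first task of Theorem 1 in time $N^{O(\log^2N)}$. That task is therefore not NP-hard unless all of NP has quasi-polynomial algorithms.

Theorem 2 also approximates the CVA objective. Run it for every $k\le f$ with $\eta=N^{-2}$, add the abstraction with one state per optimal action, and keep the best. In time $N^{O(f^2\log^2N)}$ this gives
$$\mathcal J[\phi]\le\frac Af\min_\psi\mathcal J[\psi]+\frac1N .$$
The lists handle a minimizer with at most $f$ states, and the added abstraction handles any larger minimizer.

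The algorithm tries sparse codewords whose probabilities are set by a weight on each action. The following lemma shows that, if too few of these codewords are good at some state, the weights can be improved substantially.

**Lemma 5.** *There is an absolute rational constant $c_0\in(0,1)$ with the following property. Let $1\le d<A$ be an integer, and let $y\in\mathbb R^{\mathcal A}$ have maximum entry 1. Suppose that less than a fraction $c_0d/A$ of the tuples $(a_0,\dots,a_d)\in\mathcal A^{d+1}$ satisfy $\sum_t y(a_t)\ge0$. Then some $\lambda\in(0,1/4]$ satisfies*
$$\sum_{a\in\mathcal A}\ln(1-\lambda y(a))\ge\frac{A}{8d}.$$

The left side is the gain in a potential whose range is $A$ times a logarithm. The number of improvements needed is thus proportional to $d$ rather than to $A$.

### 4.2 Polynomial Savings Are NP-Hard

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. It is NP-hard to distinguish MDPs in which some abstraction of size one has $V^\phi(s_0)\ge1-\delta$ from MDPs in which every abstraction of size at most $A^{1-\varepsilon}$ has $V^\phi(s_0)\le\delta$. This holds with $|\mathcal S|=O(A\log A)$ and $H=A^3$.*

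## 5 Related Work

The closest formulation is the optimal observability problem of Konsta, Lluch Lafuente, and Matheja (2024), which chooses an observation function subject to a budget. They prove NP-completeness for deterministic positional policies and membership in PSPACE for randomized ones. They also minimize the budget of an optimal deterministic policy in time $2^A\mathrm{poly}(N)$. These results concern exact budgets. We allow the budget to grow from one to almost the trivial bound $A$.

An abstraction of size one is a stochastic blind controller. Vlassis, Littman, and Barber (2012) prove that optimizing such a controller is NP-hard, and Theorem 3 borrows their use of graph vertices as actions. Asadi et al. (2024) prove NP-completeness of limit-sure reachability for memoryless policies, and Lusena, Goldsmith, and Mundhenk (2001) prove that various POMDP values are hard to approximate. In those settings the observation function is fixed. Our lower bounds must hold for every observation function within the enlarged budget.

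Other work studies the difficulty of finding approximate model reductions (Even-Dar and Mansour 2003) and options (Jinnai et al. 2019), or gives algorithms for abstractions of prescribed size (Ferrer-Mestres et al. 2020). Bruno and Vaccaro (2026) prove that the Information Bottleneck is NP-hard. That result concerns one surrogate, whereas Theorem 1 concerns the CVA objective itself.

Several of our tools have earlier sources. The selection argument in Lemma 1 adapts Dushnik's (1950) lower bound for suitable families of permutations. Deriving quasi-polynomial hardness from views of square-root size follows the approach of birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014). Algorithm 1 uses standard Reed–Solomon encoding and prime fingerprints. The weight update behind Theorem 2 is related to the enclosing-simplex method of Yamnitsky and Levin (1982).

## 6 Conclusion

With an optimal demonstrator and assuming rETH, one abstract state per action gives the asymptotically best polynomial-time approximation ratio for the CVA objective. Quasi-polynomial time permits a better ratio. Polynomial-time guarantees that improve on $A$ by a constant factor must therefore restrict the environment, for example by fixing the action set.

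Two questions remain open here. The time needed for a constant-factor saving is $N^{(\log N)^a}$ for an exponent $a$ that we locate only between $1/3$ and $2$. We also do not know which sublinear savings, such as $\sqrt A$ states, are achievable in polynomial time.

## Appendix: Proofs

### Proof of Lemma 1

For $j=1,\dots,K$, let $t_j$ be the first action in order $j$ that is not among $t_1,\dots,t_{j-1}$. Let $D$ be the set of actions never chosen. Then $|D|\ge\delta A$, and $t_j$ precedes all of $D$ in order $j$.

Split the blocks into $\sqrt m$ groups of $\sqrt m$ blocks. In each group $\Gamma$, separately, run a second selection. For $j=1,\dots,K$, order $j$ selects its first action among those in $D\cap B_\Gamma$ that have so far been selected fewer than $R$ times, if there is one.

Call an action *full* if it is eventually selected $R$ times. Each group has at most $K/R$ full actions, so there are at most $\sqrt m\,A/R\le\delta A/2$ in total. The set $D'$ of non-full actions in $D$ therefore has size at least $\delta A/2$.

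The blocks containing fewer than $\delta g/4$ elements of $D'$ account for at most $\delta A/4$ of them. Hence at least $\lceil\delta m/4\rceil=\kappa$ indices $v$ have $|D'\cap B_v|\ge\delta g/4$.

Fix such a $v$, let $\Gamma$ be its group, and let $u_j$ be the action that order $j$ selects in $\Gamma$. Every $a\in D'\cap B_v$ was available throughout the second selection. So each $u_j$ exists, and it either equals $a$ or precedes $a$ in order $j$.

For each such $a$, choose a view $P(a)$ containing $\Gamma$ and the block of $t_j$ for every $j$ with $u_j=a$. This requires at most $\sqrt m+R=c$ blocks. There are at most $m^c$ views, so some set $E\subseteq D'\cap B_v$ of size at least $\delta g/(4m^c)=\xi g$ shares one view $P$. Set
$$b_j=\begin{cases}t_j&\text{if }u_j\in E,\\ u_j&\text{otherwise.}\end{cases}$$
In both cases $b_j$ lies in $B_P\setminus E$ and precedes all of $E$ in order $j$. The $t_j$ are distinct and lie outside $D$, while each action in $D$ occurs at most $R$ times among the $u_j$. This gives the multiplicity bound. ∎

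### Proof of Lemma 2

**(a)** By the Chernoff bound, $\Pr\{|O(v,z)|>2\mu g\}\le e^{-\mu g/3}$. For $z\ne z'$,
$$\Pr\{O(v,z)\subseteq O(v,z')\}=(1-\mu(1-\mu))^g\le e^{-\mu g/2}.$$
There are at most $mn^2$ events in all, and $\mu g\ge2(c+1)m$. A union bound proves (a).

**(b)** Fix a family of orders. Use Lemma 1 to fix $\kappa$ indices and their associated data, depending only on the orders. Consider one index $v$, with data $P,E,b_1,\dots,b_K$.

Condition on all membership choices for actions outside $E$. The sets $X_z=O(v,z)\cap E$ remain independent. For every labeling $\omega$ of $P$, the set
$$I(\omega)=\{j:b_j\in\mathrm{On}(\omega)\}$$
is now fixed, because no $b_j$ lies in $E$.

For a labeling with $\omega_v=z$, perform the following scan. For each $j\in I(\omega)$ in turn, inspect the elements of $E$ in order $j$, stopping at the first one outside $X_z$. Call $\omega$ *exceptional* if at least half of $E$ is never inspected and no uninspected element belongs to $X_z$.

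Given the outcome of the scan, the uninspected memberships are still independent with probability $\mu$. Therefore
$$\Pr\{\omega\text{ is exceptional}\}\le(1-\mu)^{|E|/2}\le e^{-\mu\xi g/2}\le n^{-(c+1)}.$$

Let $\Lambda_v$ consist of the labels $\omega_v$ of exceptional labelings. The event $z\in\Lambda_v$ has probability at most $n^{c-1}n^{-(c+1)}=n^{-2}$. Under our conditioning it depends only on $X_z$, so these events are independent over $z$. It follows that
$$\Pr\{|\Lambda_v|\ge A^3\}\le n^{A^3}n^{-2A^3}=2^{-mA^3}.$$
This bound also holds without the conditioning. There are at most $(A!)^K\le2^{A^3}$ families of orders, each with at most $m$ indices. With probability $1-o(1)$, all the lists therefore have size at most $A^3$.

It remains to show that, when (a) holds, every admissible labeling $\omega$ of $P$ is exceptional. Let $z=\omega_v$ and $a\in X_z$. In some order $j$, the action $a$ precedes all of $\mathrm{Off}(\omega)$. Since $b_j\in B_P$ precedes $a$, we have $j\in I(\omega)$. Likewise, all elements of $E$ preceding $a$ in order $j$ belong to $X_z$. The scan thus reaches $a$, and so it inspects every member of $X_z$.

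Each $j\in I(\omega)$ inspects at most one nonmember. By (a) and the multiplicity bound, the total number of elements inspected is at most
$$|X_z|+|I(\omega)|\le2\mu g+2\mu gcR\le\xi g/2\le|E|/2.$$
Hence $\omega$ is exceptional, and (b) holds with $P_v=P$. ∎

### Proof of Lemma 3

Let $F$ encode a satisfying assignment, and let the single codeword $q$ be uniform on $\bigcup_vO(v,F(v))$. An *attempt* is the execution of VIEW from one draw of $\omega$ until the next draw or a return.

If $\omega=F|_P$, then $q$ gives probability zero to $\mathrm{Off}(\omega)$ and at least $1/A$ to each action in $\mathrm{On}(\omega)$. The attempt returns almost surely.

For any other $\omega$, Lemma 2(a) gives an action in $\mathrm{On}(\omega)$ of probability zero, and an action in $\mathrm{Off}(\omega)$ of probability at least $1/A$. The attempt almost surely ends in a new draw.

In both cases each wait takes at most $A$ steps in expectation. A fresh call to VIEW therefore returns $F|_P$ after $n^c\,\mathrm{poly}(A)=2^{O(L)}$ expected steps. A run of MAIN makes $2^{O(L)}$ such calls, and a run from the beginning passes every check.

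From an arbitrary state, any attempt in progress ends in $\mathrm{poly}(A)$ expected steps. The current run then reaches the goal or restarts within $2^{O(L)}$ expected steps, and the run after a restart succeeds. So the time $T$ to reach the goal satisfies $\mathbb E T\le\tau$ from every state, with $\tau=2^{\lceil CL\rceil}$ for a suitable constant $C$. Finally, $V^\phi(s)=\mathbb E\gamma^T\ge1-\mathbb ET/H$. ∎

### Proof of Lemma 4

Repeat codewords if necessary so that there are exactly $K$. Let order $j$ sort the actions by decreasing $q_j$, breaking ties arbitrarily. Take $U$, $P_v$ and $\Lambda_v$ from Lemma 2(b).

We first show that reaching the goal requires some call to VIEW to return an inadmissible labeling. Consider the product of the integers $|z-z'|$ over all $v\in U$ and all pairs of distinct $z,z'\in\Lambda_v$. It is positive and at most $2^{m^2A^6}$, so one of the first $m^2A^6+1$ primes does not divide it. Reduction modulo this prime $p$ is injective on each $\Lambda_v$.

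Suppose that only admissible labelings are returned, and consider iteration $(U,p)$ of MAIN. For $v\in U$, READ$(v)$ calls VIEW$(P_v)$, so it can return only labels in $\Lambda_v$. At most one such label has residue $h[v]$. All reads of $v$ that pass line 15 in this iteration therefore return the same label. Consequently a variable receives the same value each time it is decoded. Since $\Psi$ is unsatisfiable, the iteration cannot be completed.

Now let $\omega$ be inadmissible. Some $a\in\mathrm{On}(\omega)$ is preceded by an element of $\mathrm{Off}(\omega)$ in every order. Thus
$$q_j(a)\le q_j(\mathrm{Off}(\omega))\qquad\text{for every }j.$$
Whichever codewords are used, each wait for $a$ ends with $a$ with conditional probability at most $1/2$. An attempt with $\omega$ returns with probability at most $2^{-m^2}$.

The goal can be reached only after such an attempt has begun, so
$$V^\phi(s_0)\le\sum_{t\ge0}\gamma^t\Pr\{\text{an attempt begins at time }t\text{ and returns an inadmissible labeling}\}\le H2^{-m^2}.\qquad∎$$

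### Proof of Theorem 1

Given $\Psi$, sample the sets $O(v,z)$ and construct the MDP with
$$H=\lceil2A\tau^2/\delta\rceil,\qquad\beta=2AH.$$
Then $N=2^{O(L)}$. Both $\tau/H$ and $H2^{-m^2}$ tend to zero. Assume the conclusions of Lemma 2, which fail with probability $o(1)$.

Compute an optimal demonstrator in time $\mathrm{poly}(N)$. If $V^*(s_0)<1-\tau/H$, report that $\Psi$ is unsatisfiable, which is correct by Lemma 3. Otherwise the promise on $V^*(s_0)$ holds for large $m$. By Lemmas 3 and 4, an algorithm for the first task then decides $\Psi$.

For the second task, note that $\rho_E$ gives the non-goal states total mass $1-V^*(s_0)\le\tau/H$. If $\Psi$ is satisfiable, the abstraction of Lemma 3 loses at most $\tau/H$ at these states and nothing at the goal. Hence
$$\min_\psi\mathcal J[\psi]\le1+\beta(\tau/H)^2\le1+\delta.$$

If $\Psi$ is unsatisfiable, every abstraction of size at most $K$ loses at least $1/2$ at $s_0$, for large $m$. Since $\rho_E(s_0)\ge1/H$ and all losses are nonnegative, it has $\mathcal J\ge\beta/(2H)=A$. Every larger abstraction has $\mathcal J>(1-\delta)A$.

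Because $(1-2\delta)(1+\delta)<1-\delta$, evaluating the output of a $(1-2\delta)A$-approximation decides $\Psi$. Running the construction with $\delta/2$ gives the stated factor.

For either task, an algorithm with the stated running time would decide 3-SAT, with bounded error, in time
$$2^{O(L^{1+\alpha})}=2^{O((\nu^{3/4}\log\nu)^{1+\alpha})}=2^{o(\nu)}.$$
This contradicts rETH. ∎

### Proof of Lemma 5

Let $Y=y(a)$ for a uniformly random action $a$, and let $X$ be the sum of $d$ independent copies of $Y$. Define $G(\theta)=d(\mathbb Ee^{\theta Y}-1)$. Since $\mathbb Ee^{\theta X}=(1+G(\theta)/d)^d$,
$$1+G(\theta)\le\mathbb Ee^{\theta X}\le e^{G(\theta)}.$$

Suppose, for a contradiction, that $G\ge-1/4$ throughout $(0,1/2]$. If $G(1/2)\le1$, set $\theta=1/2$. Otherwise choose $\theta\in(0,1/2)$ with $G(\theta)=1$. In both cases
$$\mathbb Ee^{\theta X}-e^{-\theta}\ge\tfrac34-e^{-1/2}>\tfrac17.$$

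For $0<u\le e^{1/4}$ we have
$$(u^4-1)-8(u^2-1)+12(u-1)=(u-1)^2(u^2+2u-5)\le0.$$
Substituting $u=e^{\theta Y/2}$ and taking expectations gives $G(2\theta)\le8G(\theta)-12G(\theta/2)\le11$. By Cauchy–Schwarz,
$$\mathbb Ee^{\theta X}\le e^{-\theta}+\sqrt{e^{11}\Pr\{X\ge-1\}}.$$
Hence $\Pr\{X\ge-1\}\ge c_1:=e^{-11}/49$.

Fix an action $a^*$ with $y(a^*)=1$. Let $W$ count its occurrences in a uniform $(d+1)$-tuple, and let $\mathcal E$ be the event that the tuple's sum is nonnegative. With $\sigma=(d+1)/A\le1$,
$$\mathbb E[W\mathbf 1_{\mathcal E}]=\sigma\Pr\{X\ge-1\}\ge c_1\sigma,\qquad\mathbb EW^2\le\sigma+\sigma^2\le2\sigma.$$
Cauchy–Schwarz gives $\Pr(\mathcal E)\ge c_1^2\sigma/2$. This contradicts the hypothesis for any positive $c_0\le c_1^2/2$.

So $G(\theta)<-1/4$ for some $\theta\in(0,1/2]$. For $z\le1/2$ we have $\ln(1-z)\ge(1-e^{2z})/2$. Indeed, the difference vanishes at zero, and its derivative has the sign of $z$ because $(1-z)e^{2z}$ is increasing on this range. Taking $\lambda=\theta/2$ yields
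$$\sum_a\ln(1-\lambda y(a))\ge-\frac{A\,G(\theta)}{2d}\ge\frac A{8d}.\qquad∎$$

### Proof of Theorem 2

Set
$$\epsilon=\frac\eta{3H},\qquad d=\left\lceil\frac{f(1+\lceil\log_2|\mathcal S|\rceil)}{c_0}\right\rceil,\qquad\zeta=\frac{c_0d}A.$$
For $V\in[0,1]^{\mathcal S}$, write $Q_V(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]$, where $r$ is the reward. These numbers lie in $[0,1]$. By contraction, changing each codeword by at most $\epsilon$ in total variation changes values by at most $\epsilon H$.

**Few actions.** If $d\ge A$, enumerate all $k$-tuples of codewords whose entries are multiples of $1/\lceil A/\epsilon\rceil$. For each tuple, solve the MDP whose actions are these codewords, and output the resulting abstraction. There are $(A/\epsilon)^{O(kd)}$ tuples, and one of the outputs loses at most $\epsilon H$ against $\psi$. From now on assume $d<A$.

**Nodes.** For a positive vector $w\in\mathbb R^{\mathcal A}$, let $\mathcal C(w)$ be the multiset of codewords obtained by normalizing
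$$\sum_{t=0}^d\frac{e_{a_t}}{w(a_t)},\qquad(a_0,\dots,a_d)\in\mathcal A^{d+1},$$
where $e_a$ is the unit vector of action $a$. We explore a tree whose nodes are tuples $(w_1,\dots,w_k)$ of positive vectors. At the root, every weight is 1.

At a node, define $(\mathcal TV)(s)$ to be the largest $u$ such that, for some $i$, at least a fraction $\zeta$ of the codewords $q\in\mathcal C(w_i)$ have $\langle q,Q_V(s,\cdot)\rangle\ge u$. Order statistics and maxima are monotone and nonexpansive in the supremum norm. So $\mathcal T$ is a monotone $\gamma$-contraction of $[0,1]^{\mathcal S}$. Iterating it from zero $\lceil H\ln(1/\epsilon)\rceil$ times gives a vector $V$ with
$$V\le\mathcal TV\le V+\epsilon.$$

**Output at a node.** Say that $q$ *covers* $s$ if $\langle q,Q_V(s,\cdot)\rangle\ge V(s)$. Assign each state to an index $i$ for which at least a fraction $\zeta$ of $\mathcal C(w_i)$ covers it.

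By averaging, some codeword in $\mathcal C(w_i)$ covers at least a fraction $\zeta$ of any given set of states assigned to $i$. Greedy selection therefore covers all those states with at most $(1+\ln|\mathcal S|)/\zeta\le A/f$ codewords.

Output the abstraction $\phi$ that sends each state to a selected codeword covering it. Its size is at most $kA/f$. Monotonicity of its Bellman operator gives $V^\phi\ge V$.

**Children.** For each state $s$, define the vector
$$x_s(a)=Q_V(s,a)-(\mathcal TV)(s)-\epsilon.$$
For each pair $(s,i)$ such that $x_s$ has a positive entry, let $y$ be the vector with entries $x_s(a)/w_i(a)$, rescaled to have maximum 1.

The codeword of a tuple satisfies $\langle q,x_s\rangle\ge0$ exactly when $\sum_ty(a_t)\ge0$. By the definition of $\mathcal T$, less than a fraction $\zeta$ of the tuples do so. Take $\lambda$ from Lemma 5, and form a child by replacing each $w_i(a)$ with $w_i(a)(1-\lambda y(a))$. Discard the child if its new weights sum to more than $A/\epsilon$.

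Each step increases $\sum_{i,a}\ln w_i(a)$ by at least $A/(8d)$. This potential starts at zero, and by concavity it is at most $kA\ln(1/\epsilon)$ at every retained node. The tree thus has depth $O(kd\log(1/\epsilon))$.

**Correctness.** Mix each codeword of $\psi$ with the uniform distribution, giving the latter weight $\epsilon$. The resulting abstraction $\psi'$ has codewords with $q_i(a)\ge\epsilon/A$, and $V^{\psi'}\ge V^\psi-\epsilon H$.

Call a node *consistent* if $\langle w_i,q_i\rangle\le1$ for every $i$. The root is consistent. A consistent node has $\sum_aw_i(a)\le A/\epsilon$ for every $i$, so it is never discarded.

Take a deepest consistent node. If $\langle q_i,x_s\rangle>0$ for some $(s,i)$, the corresponding child exists. That child is consistent, since its update subtracts a positive multiple of $x_s$ from $w_i$. This is impossible, so
$$\langle q_i,Q_V(s,\cdot)\rangle\le(\mathcal TV)(s)+\epsilon\le V(s)+2\epsilon\qquad\text{for all }s,i.$$
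It follows that $V^{\psi'}\le V+2\epsilon H$. The abstraction output at this node satisfies $V^\phi\ge V\ge V^\psi-3\epsilon H=V^\psi-\eta$.

**Running time.** Two adjustments keep all numbers short.

First, the gain in Lemma 5 is concave in $\lambda$ and vanishes at zero, so some power of $1/2$ gains at least $A/(16d)$. The gain is at most $\lambda\|y\|_1$, so only polynomially many powers need to be tried. We take the one, at most $1/4$, that maximizes the rational number $\prod_a(1-\lambda y(a))$.

Second, we round each new weight down to $O(\log d)$ significant bits, decreasing its logarithm by at most $1/(32d)$. This preserves consistency and leaves a gain of at least $A/(32d)$.

Retained weights are at most $A/\epsilon$, and they shrink by at most a constant factor per level. They therefore have polynomial bit length. The tree has $(2k|\mathcal S|)^{O(kd\log(1/\epsilon))}$ nodes, each processed in time $A^{O(d)}\mathrm{poly}(N/\eta)$. Since $d=O(f\log N)$, the stated bound follows. ∎

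### Proof of Theorem 3

We use the gap form of the theorem of Håstad (1999), as derandomized by Zuckerman (2007). For every fixed $\theta\in(0,1/2)$, it is NP-hard to distinguish $A$-vertex graphs with an independent set of size at least $A^{1-\theta}$ from those whose independent sets all have size at most $A^\theta$. Take $\theta=\varepsilon/4$, and let the actions be the vertices.

The MDP runs a sequence of trials. A trial draws a uniform vertex $a$ and then waits $\lceil\log_2A\rceil$ times for the agent to play $a$ or a neighbor of $a$. Playing a neighbor fails the trial at once. Completing all the waits leads to the rewarding absorbing goal. After a failure, the MDP enters a zero-reward sink with probability $1/M$, where $M=\lceil A^{2\theta}\rceil$, and otherwise starts another trial. There are $O(A\log A)$ states. Set $H=A^3$.

In the first case, extend a large independent set to a maximal one, $I$, and play uniformly on $I$. Trials with $a\in I$ succeed. All other trials fail, by maximality. Each wait takes at most $A$ expected steps, and the expected number of trials is at most $A^\theta$. The sink is thus reached with probability at most $A^\theta/M$, and absorption takes $O(A^{1+\theta}\log A)$ expected steps. The value at $s_0$ is $1-o(1)$.

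In the second case, say that a codeword $q$ *favors* $a$ if $q(a)>q(b)$ for every neighbor $b$ of $a$. The vertices favored by one codeword form an independent set. So $A^{1-4\theta}$ codewords together favor at most a fraction $A^{-3\theta}$ of the vertices.

For any other vertex, each wait succeeds with probability at most $1/2$, and the trial succeeds with probability at most $1/A$. The expected number of trials is at most $M$. The value at $s_0$ is therefore at most $M(A^{-3\theta}+A^{-1})=o(1)$. ∎
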